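# HÖRMANDER'S CONDITION DOES NOT IMPLY EXISTENCE OF THE LIMIT OCCUPATIONAL MEASURES SET

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic differential equations on a compact connected manifold with a controlled drift and an uncontrolled, bracket generating noise. For almost every initial state, the sets of expected occupational measures converge to the closure of the set of stationary measures with absolutely continuous state marginal. Our main result is that this limit can be strictly smaller than the set of all stationary measures. We construct a real analytic control-affine system, on a nilmanifold of high step and with an irregular compact control set, whose optimal long run average reward is close to 0 for almost every initial state and close to 1 for some initial state. For this system the ergodic Bellman equation has no continuous solution, and both the linear programming formulation and averaging over stationary measures give the wrong value almost everywhere.

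**Key words.** occupational measures, ergodic control, Hörmander's condition, Lavrentiev gap, averaging method

**AMS subject classifications.** 93E20, 60J60, 35H10, 93C70

## 1. Introduction

This paper determines the limit, for almost every initial state, of the sets of expected occupational measures of a controlled stochastic differential equation (CSDE) with Hörmander noise on a compact manifold. It also shows that the exceptional initial states cannot be removed.

The question comes from Borkar and Gaitsgory [9]. They characterized the existence of a limit occupational measures set (LOMS), common to all initial conditions, by an approximation condition. They identified the LOMS with the set $D$ of stationary measures, and they used $D$ as the control set of the averaged system in singularly perturbed problems. Their theory allows degenerate noise, but the sufficient conditions they give rest on contraction of trajectories, as in [5]. One wants to know when the noise itself makes the controlled system forget its initial state.

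The natural hypothesis is Hörmander's condition [14]. Without control it gives unique ergodicity on a compact connected manifold; see [4], and [1], [17] for the associated linear ergodic problems. With control, ergodicity is classical for nondegenerate noise, and is known for degenerate noise under controllability or stability assumptions [1], [2], [3]. The closest positive result is that of Dragoni and Feleqi [10]. They solve the ergodic equation under Hörmander's condition when the control acts along the noise vector fields; see [15] for the parabolic problem. In [9] the drift is under no such restriction.

We assume Hörmander's condition in its strong form: the noise fields alone generate the tangent space at every point. Every smooth feedback then gives an exponentially mixing diffusion with a positive smooth density. We prove two results.

* For every drift that is smooth in the state and uniformly Lipschitz, the limit set exists for almost every initial state. It is the closure $D_{ac}$ of the absolutely continuous elements of $D$ (Theorem 3.1).
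* There is a real analytic system with $D_{ac}\neq D$ (Theorem 4.1 and Corollary 4.2). Thus **Hörmander's condition does not imply ergodicity of the Bellman equation, even if only the drift is controlled.**

The example lives on a nilmanifold of very large dimension. It uses brackets of length up to $1001$ and an irregular control set. We do not decide whether there are examples on a torus or with finitely many controls.

The difficulty is that the noise drives every controlled solution into every open set, so no proper closed invariant set can separate the initial states. In this respect the example resembles Furstenberg's minimal but not uniquely ergodic diffeomorphism [11]. We keep the distinguishing information at infinitely many scales, and a scale destroyed by the noise is restored while the finer ones survive. Majority voting and hierarchical repair are ideas from reliable computation; see Gács [12]. One step of the proof is a variant of Norris's lemma [18].

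Section 2 fixes notation. The two results are stated in sections 3 and 4, and the consequence for averaging in section 5. Section 6 proves Theorem 3.1. Sections 7–9 prove Theorem 4.1.

## 2. Preliminaries

Let $Y$ be a compact connected Riemannian manifold with distance $\operatorname{dist}$ and normalized volume $m$. Let $U$ be a compact metric space. We consider the CSDE

$$dy(t)=a(u(t),y(t))\,dt+\sum_j b_j(y(t))\circ dW_j(t),\qquad y(0)=y_0. \tag{2.1}$$

An admissible control is a $U$-valued process, progressively measurable for a filtration in which $W$ is a Brownian motion and $y_0$ is known at time $0$. The probability space may vary. After embedding $Y$ in a Euclidean space, (2.1) is an equation of the type studied in [9], restricted to an invariant submanifold.

**Assumption 1.** The drift $a$ is continuous, and the fields $a(u,\cdot)$ are smooth and uniformly Lipschitz. The fields $b_j$ are smooth and, together with their iterated brackets, span the tangent space at every point.

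Write $E\mathcal M(S,y_0)$ for the set of measures

$$h\mapsto \frac1S\,E\int_0^S h(u(t),y(t))\,dt,\qquad h\in C(U\times Y),$$

generated by admissible controls. Randomization at time $0$ shows that this set is convex. Let $\rho_H$ be the Hausdorff distance associated with a metric for weak convergence on $\mathcal P(U\times Y)$.

**Definition** ([9]). A convex compact set $\mathcal M$ is the *LOMS with respect to a class of initial laws* if $\rho_H(E\mathcal M(S,y_0),\mathcal M)\to0$ as $S\to\infty$, uniformly over that class.

Put $Lf(u,\cdot)=\frac12\sum_j b_j^2f+a(u,\cdot)f$ and

$$D=\Big\{\mu\in\mathcal P(U\times Y):\int Lf\,d\mu=0\ \ \forall f\in C^\infty(Y)\Big\}.$$

Let $D_{ac}$ be the closure of the set of $\mu\in D$ whose $Y$-marginal is absolutely continuous. For $h\in C(U\times Y)$ put

$$V_S(y)=\sup E\int_0^S h(u(t),y(t))\,dt,\qquad y(0)=y.$$

We use three standard facts.

**(F1)** With noise fields as in Assumption 1 and a fixed smooth drift, the diffusion has a continuous positive transition density $p_t(y,y')$ for each $t>0$ [14], [7]. By Doeblin's argument it has an invariant law $\pi$ with a continuous positive density, and $p_t(y,y')/\pi(y')\to1$ uniformly as $t\to\infty$.

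**(F2)** The function $V_S$ is continuous and satisfies the dynamic programming principle. The value for a random initial condition is $EV_S(y_0)$. This value is unchanged if relaxed controls are allowed. It is also unchanged if controls must take finitely many values, be constant on the intervals of a deterministic partition, and be Borel functions of $y_0$ and the past of $W$ [8], [16].

**(F3)** Every $\mu\in D$ is the marginal of a stationary relaxed solution [6], [19]. Hence

$$\int h\,d\mu\le \frac1S\int V_S\,d\mu\qquad\forall\mu\in D. \tag{2.2}$$

## 3. The limit set for almost all initial conditions

**Theorem 3.1.** *Let Assumption 1 hold.*

(i) *For every $C\ge1$, the set $D_{ac}$ is the LOMS with respect to the initial laws with density at most $C$.*

(ii) *For $m$-almost every $y$, $\rho_H(E\mathcal M(S,y),D_{ac})\to0$.*

(iii) *For arbitrary initial conditions $y_k$ and $S_k\to\infty$, every compact $\rho_H$-limit of the sets $E\mathcal M(S_k,y_k)$ contains $D_{ac}$ and is contained in $D$.*

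The proof is in section 6.

**Corollary 3.2.** *Under Assumption 1 the following are equivalent:*

(a) *the LOMS exists with respect to all initial laws;*

(b) *for every $h$, $V_S(y)/S$ converges at every $y$ to a limit independent of $y$;*

(c) *$D_{ac}=D$.*

*Proof.* Clearly (a) implies (b). Under (b) the limit equals $\max_{D_{ac}}\int h\,d\mu$, by Theorem 3.1(ii). Then (2.2) and the separation theorem give (c). Finally, (c) implies (a) by Theorem 3.1(iii) and compactness. □

The only possible obstruction is therefore a gap of Lavrentiev type between the absolutely continuous and the singular stationary measures.

## 4. Nonexistence of the limit occupational measures set

**Theorem 4.1.** *There are a compact connected nilmanifold $Y$ and real analytic bracket generating fields $b_j$ on $Y$ with the following property. For every $\alpha\in(0,1)$ there exist*

* *a compact subset $U$ of a Euclidean space, and a drift $a(u,y)$ affine in $u$ and real analytic in $y$;*
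* *a compact set $K\subset Y$, an open set $O\supset K$, and a Borel set $Y_0$ with $m(Y_0)\ge1-\alpha$,*

*such that:*

(i) *some $\mu\in D$ satisfies $\mu(U\times K)\ge1-\alpha$;*

(ii) *$P(y(t)\in O)\le\alpha$ for every $y_0\in Y_0$, every admissible control and every $t\ge0$.*

The system is defined in section 7. The two assertions are proved in sections 8 and 9.

**Corollary 4.2.** *Let $\alpha<1/4$. For the system of Theorem 4.1 there are a real analytic $h:Y\to[0,1]$ and a point $y^*$ such that*

$$\lim_{S\to\infty}\frac{V_S(y)}S\le2\alpha\ \text{ for a.e. }y,\qquad \liminf_{S\to\infty}\frac{V_S(y^*)}S\ge1-2\alpha,\qquad \max_{\mu\in D}\int h\,d\mu\ge1-2\alpha. \tag{4.1}$$

*Hence $D_{ac}\ne D$, and there is no LOMS with respect to the deterministic initial conditions. Moreover, for no constant $c$ does the equation*

$$\max_{u\in U}L\varphi(u,y)+h(y)=c \tag{4.2}$$

*have a continuous viscosity solution.*

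*Proof.* By the Stone–Weierstrass theorem, choose an analytic $h:Y\to[0,1]$ with $h\ge1-\alpha$ on $K$ and $h\le\alpha$ outside $O$. Then $V_S\le2\alpha S$ on $Y_0$. By Theorem 3.1(ii), $V_S/S$ converges almost everywhere to a constant, which gives the first inequality.

The measure in Theorem 4.1(i) has $\int h\,d\mu\ge1-2\alpha$. Along the stationary solution given by (F3), the time averages of $h$ converge almost surely to a random variable with mean at least $1-2\alpha$. Conditioning on $y(0)$ and using (F2), we obtain $y^*$.

A continuous solution of (4.2) would give $|V_S-cS|\le2\|\varphi\|_\infty$ by comparison, contradicting (4.1). □

*Remark 1.* If the weak $h$-approximation condition of [9] held for all test functions, the optimal averages from any two initial points would be asymptotically equal. By (4.1), Hörmander's condition implies neither that condition nor its strong version.

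*Remark 2.* The set $U$ may be replaced by its convex hull. Assertion (i) is unaffected. Assertion (ii) passes to relaxed controls by chattering, because $O$ is open.

## 5. Consequence for averaging of singularly perturbed equations

Run (2.1) on the time scale $t/\epsilon$ and adjoin the slow equation

$$\dot z^\epsilon(t)=-h(u(t/\epsilon),y(t/\epsilon)),\qquad z^\epsilon(0)=0.$$

The infimum of $Ez^\epsilon(1)$ is $G^*_\epsilon=-\epsilon V_{1/\epsilon}(y_0)$. The averaged problem of [9], with controls in $D$, has value $G^*_{av}=-\max_D\int h\,d\mu$. Theorem 3.1 and Corollary 4.2 give the following.

**Corollary 5.1.** *Under Assumption 1, $G_\epsilon^*\to-\max_{D_{ac}}\int h\,d\mu$ for almost every $y_0$. For the system and the function $h$ of Corollary 4.2,*

$$\lim_{\epsilon\to0}G^*_\epsilon-G^*_{av}\ge1-4\alpha\qquad\text{for almost every }y_0.$$

Since $0\le h\le1$ in that example, the error of averaging can be arbitrarily close to the largest possible one.

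## 6. Proofs for section 3

*Proof of Theorem 3.1.* Fix $u_0\in U$. Let $P_t$ and $\pi$ be the semigroup and invariant law of this constant control. Choose $t$ with $|p_t/\pi-1|\le1/4$. Fix $h$ and put $f_S=V_S-\pi(V_S)$.

Dynamic programming gives $P_tV_S-t\|h\|\le V_{S+t}\le V_S+t\|h\|$. Hence

$$f_S\ge P_tf_S-2t\|h\|\ge-\tfrac14\pi(|f_S|)-2t\|h\|.$$

Since $\pi(|f_S|)=2\pi(f_S^-)$, it follows that, with $C_h=8t\|h\|$,

$$\pi(|f_S|)\le C_h,\qquad f_S\ge-C_h\ \text{ everywhere}. \tag{6.1}$$

Also $V_{S+S'}\ge V_S+\min V_{S'}$, so $\pi(V_S)-C_h$ is superadditive. Thus $\pi(V_S)/S$ has a limit $\bar V(h)$.

By (6.1), $V_S/S\to\bar V(h)$ in $L^1(m)$, and almost everywhere along $S=k^2$. As $V_S$ is Lipschitz in $S$, almost everywhere convergence holds as $S\to\infty$.

We claim that

$$\bar V(h)=\max_{\mu\in D_{ac}}\int h\,d\mu. \tag{6.2}$$

The inequality $\ge$ follows from (2.2) and dominated convergence.

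For the converse, let $\theta\in(0,1)$ and choose $t'$ with $|p_{t'}/\pi-1|\le\theta$. By (F2), choose a piecewise constant policy on $[0,S]$ that earns at least $\pi(V_S)-1$ from the initial law $\pi$. Continue it by $u_0$ on $[S,S+t']$. The resulting transition kernel over $[0,S+t']$ has an invariant law $\pi'$ with $|d\pi'/d\pi-1|\le\theta$.

Let $\mu$ be the expected occupational measure on $[0,S+t']$, starting from $\pi'$. It belongs to $D$ by Itô's formula. Its $Y$-marginal is absolutely continuous, by (F1) applied on each interval where the control is constant. Moreover,

$$\int h\,d\mu\ge\frac{\pi(V_S)-1-(\theta S+t')\|h\|}{S+t'}.$$

Letting $S\to\infty$ and then $\theta\to0$ proves (6.2).

The support function of $E\mathcal M(S,y_0)$ is $h\mapsto EV_S(y_0)/S$. Every sequence of these sets has a subsequence converging to a convex compact set, and such a set is determined by its support function on a countable dense family of $h$. So $L^1$ convergence gives (i), and almost everywhere convergence gives (ii). The lower bound in (6.1) gives the first inclusion in (iii), and Itô's formula gives the second. □

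## 7. Construction of the system of Theorem 4.1

The state will consist of a *signal* $g$ and a *memory* $s$. The controller may move the memory at a given speed without penalty only if the memory already describes the signal at all sufficiently fine scales. A penalty pushes the signal, and the noise turns this push into an error that can almost never be undone. Consequently, a controller who starts with a correct memory can maintain it, while one who starts without it is unlikely ever to acquire it.

### 7.1. The signal

Let $d=r=1000$ and

$$Z=(\mathbb R\oplus\mathbb R^d)^{\otimes r}=\bigoplus_{I\subset\{1,\dots,r\}}Z_I,\qquad Z_I=\bigotimes_{i\in I}\mathbb R^d.$$

Tensor factors are always placed in the order of their indices. For $x=(x^1,\dots,x^r)\in(\mathbb R^d)^r$ define

$$(A(x)z)_I=\sum_{I'\subset I}z_{I'}\otimes\bigotimes_{i\in I\setminus I'}x^i .$$

Then $A(x)A(x')=A(x+x')$. Hence

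$$(x,z)(x',z')=(x+x',\,A(x')z+z') \tag{7.1}$$

makes $\mathbb G=\mathbb R^{dr}\times Z$ a nilpotent group. Its integer points form a cocompact lattice $\Gamma$. Put $\mathcal N=\Gamma\backslash\mathbb G$. The coordinate $x$ is defined modulo $1$ on $\mathcal N$, and we write $\xi\in\mathbb T=\mathbb R/\mathbb Z$ for its first scalar component.

Let $I_*=\{1,\dots,r\}$ and $I_0=I_*\setminus\{1\}$, and fix a unit vector $e\in Z_{I_0}$. The signal $g=(x,z)$ obeys

$$dx^i=dW^i,\qquad dz_\emptyset=dB,\qquad dz_I=\sum_{i\in I}z_{I\setminus\{i\}}\otimes dW^i+\mathbf 1_{\{I=I_0\}}\,\kappa\,e\,dt\quad(I\ne\emptyset). \tag{7.2}$$

All Brownian motions in this section are independent. The *penalty* $\kappa\ge0$ is defined in (7.6). The Itô and Stratonovich forms of (7.2) agree, and its vector fields are left invariant. Bracketing with the fields of $W^i$ tensors a constant $z$-direction with a basis vector in position $i$. So the noise fields are bracket generating.

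Let $d_{cc}$ be their Carnot–Carathéodory distance. Let $\operatorname{dist}\le d_{cc}$ be the left invariant Riemannian distance for which the coordinate basis at the identity is orthonormal. We use the same symbols on $\mathcal N$. The dilations $(x,z_I)\mapsto(\theta x,\theta^{|I|+1}z_I)$ multiply $d_{cc}$ by $\theta$, so

$$d_{cc}(1,(x,z))\asymp|x|+\sum_I|z_I|^{1/(|I|+1)}. \tag{7.3}$$

Fix an integer $Q_0$ such that, for small $\lambda$, every $\lambda^2/2$-separated subset of $(\mathcal N,d_{cc})$ has at most $\lambda^{-Q_0}$ points. Put $M=Q_0+2$.

### 7.2. The memory

The memory $s=(s^1,s^2,s^3)$ has three *blocks*. Block $\beta$ consists of variables $\sigma^{\beta,l,j}\in\mathbb T^{11}$, where $l\in\mathbb Z/8\mathbb Z$ and $1\le j\le M$. They obey

$$d\sigma^{\beta,l,j}=\gamma(\xi)\,dB^{\beta,l,j}+v^{\beta,l,j}\,dt,\qquad \gamma(\xi)=(1,\cos2\pi\xi,\sin2\pi\xi,\dots,\cos10\pi\xi,\sin10\pi\xi). \tag{7.4}$$

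The vector $v$ is part of the control. The state is $y=(g,s)\in Y=\mathcal N\times\mathbb T^{264M}$, with the product metric. The vectors $\gamma,\gamma',\dots,\gamma^{(10)}$ span $\mathbb R^{11}$ at every point, because their determinant is the Wronskian of a fundamental system of a linear differential equation. Thus the noise fields of (7.2), (7.4) are bracket generating on $Y$.

### 7.3. Levels and codes

Let $\lambda_1$ be a small power of $1/2$, and put $\lambda_{n+1}=\lambda_n^4$. Constants $C$ do not depend on $n$ or $\lambda_1$, and inequalities are asserted for sufficiently small $\lambda_1$. In particular, $\sum_n\lambda_n\le\alpha$. The following objects are defined at each *level* $n$, with $\lambda=\lambda_n$.

The *nodes* are the points $q=i\lambda\in\mathbb T$, and the colour of $q$ is $l(q)=i\bmod8$. Define $\ell_q\in\mathbb R^{11}$ by

$$\ell_q\cdot\gamma(\xi)=(1-\cos2\pi(\xi-q))^5,$$

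and let $k_q$ be an integer vector nearest to $\lambda^{-10}\ell_q$. Its first coordinate is at least $\lambda^{-10}$, and

$$|k_q|\le C\lambda^{-10},\qquad |k_q\cdot\gamma(\xi)|\le C\ \text{ if }|\xi-q|\le5\lambda. \tag{7.5}$$

The *register* of block $\beta$ at $q$ is

$$R_q^\beta(s)=\big(k_q\cdot\sigma^{\beta,l(q),j}\big)_{j\le M}\in\mathbb T^M,$$

where $\mathbb T^M$ carries the maximum distance. The nodes with $|\xi-q|<4\lambda$ have distinct colours. Their registers are therefore independent and uniform when $s$ is uniform. They can also be given any prescribed values by moving $s^\beta$ by at most $C\lambda^{10}$.

Choose a maximal $\lambda^2/2$-separated subset of $(\mathcal N,d_{cc})$, and call its elements *codes*. Since $M=Q_0+2$, we can assign to the codes $c$ points $\Theta(c)\in\mathbb T^M$ at mutual distances at least $10\lambda$.

For $j=1,2,3$, say that block $\beta$ *displays $c$ with grade $j$* at $y$ if

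$$|R_q^\beta(s)-\Theta(c)|\le(4-j)\lambda\quad\text{for all nodes }q\text{ with }|\xi-q|<j\lambda.$$

This is a closed condition, and it becomes stronger as $j$ increases. "Displays" alone refers to grade 1. A block displays at most one code. A block is

* *valid* if it displays with grade 2 a code $c$ with $d_{cc}(c,g)\le2\lambda^2$;
* *fresh* if it displays with grade 3 a code $c$ with $d_{cc}(c,g)\le\lambda^2$.

Define compact sets $F_n\subset G_n\subset G_n^+$ as follows:

* $y\in F_n$ if all three blocks are fresh;
* $y\in G_n$ if at least two blocks are valid;
* $y\in G_n^+$ if two blocks display codes $c,c'$ with $d_{cc}(c,c')\le4\lambda^2$, $\operatorname{dist}(c,g)\le\lambda$ and $\operatorname{dist}(c',g)\le\lambda$.

Looking at the node nearest to $\xi$, we get $m(G_n^+)\le3\lambda^{-Q_0}(6\lambda)^M\le\lambda$.

### 7.4. The controls

Fix a real analytic embedding $\Phi$ of $Y$ in a Euclidean space [13], scaled so that $|\Phi(y)-\Phi(y')|\ge\operatorname{dist}(y,y')$. A control value is a pair $u=(y',v)$, in which $y'$ is a claimed state. Put

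$$\begin{gathered}U=\{(y',v):\ y'\in Y,\ |v|\le1,\ \text{and for every }n,\ \ y'\in G_n\ \text{ or }\ |v|\le\lambda_n^{10}\},\\ \kappa=|\Phi(y)-\Phi(y')|^2.\end{gathered} \tag{7.6}$$

The set $U$ is nonempty and compact. If $u$ is identified with $(\Phi(y'),|\Phi(y')|^2,v)$, the drift is affine in $u$ and analytic in $y$. Finally, put

$$K=G_1,\qquad O=\{y:\operatorname{dist}(y,G_1)<\lambda_1^{90}\},\qquad Y_0=Y\setminus\bigcup_nG_n^+.$$

Then $m(Y_0)\ge1-\alpha$.

### 7.5. Negligible events

Call a probability *negligible* if it is $O(\lambda^k)$ for every $k$, uniformly in the level, the control, the initial state and the location in time.

An Itô process with bounded coefficients oscillates by more than $\theta^{2/5}$ on a given interval of length $2\theta$ with probability $O(\theta^k)$ for every $k$. We use this with $\theta$ a power of $\lambda$, together with union bounds over polynomially many (in $1/\lambda$) intervals and processes. It applies to $g$ in the distance $\operatorname{dist}$. By (7.5), it also applies to the martingales

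$$\zeta_q^\beta(t)=\Big(\int_0^t\mathbf 1_{\{|\xi-q|\le5\lambda\}}\,k_q\cdot\gamma(\xi)\,dB^{\beta,l(q),j}\Big)_{j\le M}.$$

These give the noise in $R^\beta_q$ as long as $|\xi-q|\le5\lambda$.

## 8. Proof of Theorem 4.1(i)

In this section we consider (7.2), (7.4) with $\kappa=0$, so that $g$ is uncontrolled. Fix $N$. Call a control $v(\cdot)$ *$N$-legal* if, for almost every $t$, the pair $(y(t),v(t))$ lies in the compact set

$$U_N=\{(y,v):|v|\le1,\ \text{and for every }n\le N,\ \ y\in G_n\ \text{ or }\ |v|\le\lambda_n^{10}\}.$$

Let $\nu(y)$ be the least $\nu\in\{1,\dots,N+1\}$ such that $y\in F_n$ for all $\nu\le n\le N$.

**Lemma 8.1.** *For every initial point $y$ there is an $N$-legal control on $[0,1]$, Borel in $y$, and there are events $\mathcal A_1,\dots,\mathcal A_N$ with the following properties, where $\nu=\nu(y)$.*

(a) *$P(\mathcal A_n)$ is negligible in $\lambda_n$, uniformly in $N$ and $y$.*

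(b) *If $\nu\le n\le N$ and none of $\mathcal A_n,\dots,\mathcal A_N$ occurs, then $y(t)\in G_n$ on $[0,1]$ and $y(1)\in F_n$.*

(c) *If $\nu>1$, then $P(y(1)\in F_{\nu-1})\ge\lambda_{\nu-1}^{25M}$.*

*Proof.* Whenever level $n$ is discussed, we write $\lambda=\lambda_n$.

*Part I: Alarms.* Let $\vartheta_n$ be the first time $t$ such that, for some $t'\ge0$ in $[t-2\lambda^6,t]$,

$$d_{cc}(g(t'),g(t))\ge\lambda^2/2\qquad\text{or}\qquad\max_{\beta,q}|\zeta_q^\beta(t)-\zeta_q^\beta(t')|\ge\lambda/2.$$

This time does not depend on the control. Put $\mathcal A_n=\{\vartheta_n\le1\}$.

By Brownian scaling and (7.3), the $d_{cc}$-oscillation of $g$ over a time $\theta$ is bounded in law by $\sqrt\theta$ times a fixed variable with all moments finite. Together with section 7.5, this proves (a).

Put $\vartheta_n^*=\min_{n\le k\le N}\vartheta_k$ for $n\ge\nu$, and $\vartheta_n^*=0$ for $n<\nu$. Level $n$ is *active* on $[0,\vartheta^*_n)$. If a level is inactive, so are all levels with smaller index.

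*Part II: The control.* We construct controls $v_0=0,v_1,\dots,v_N$ and deterministic schedules $\beta_0\equiv1,\beta_1,\dots,\beta_N$. The vector $v_n(t)$ will be supported in block $\beta_n(t)$. Let $s_n$ be the memory that $v_n$ would produce. The control actually used is $v_N$.

At level $n$, divide $[0,1]$ into *cycles* of length $\lambda^6$. Each cycle consists of a *transport phase* of length $(1-3\lambda)\lambda^6$, followed by three *slots* of length $\lambda^7$.

Since $\lambda_{n-1}^7$ is a multiple of $\lambda_n^6$, the schedule $\beta_{n-1}$ is constant on each cycle. Let $\beta_n$ equal that constant during the transport phase and the first slot. Assign the remaining two slots to the other two blocks.

When level $n$ is inactive, put $v_n=0$. While it is active, define $v_n$ as follows.

* In a transport phase, put $v_n(t)=(1-3\lambda)^{-1}v_{n-1}(t)$.
* Suppose that a slot of block $\beta$ starts at $t'$. Let $\chi$ be the total displacement that $v_n$ has given this block in its earlier slots. Choose a code $c$ with $d_{cc}(c,g(t'))\le\lambda^2/2$. Choose $\chi'$ with $|\chi'|\le C\lambda^{10}$ such that the registers of $s_n^\beta(t')-\chi+\chi'$ equal $\Theta(c)$ at all nodes with $|\xi(t')-q|<4\lambda$. During the slot, use the velocity $(\chi'-\chi)/\lambda^7$ in block $\beta$.

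All choices are made by Borel rules. By induction $|\chi|\le C\lambda^{10}$, so the speed in a slot is at most $C\lambda^3$. Since $\prod_n(1-3\lambda_n)^{-1}\le2$, we have $|v_n|\le C\lambda_1^3\le1$ for all $n$. In the same way,

$$|v_N(t)|\le C\lambda_{n+1}^3\le\lambda_n^{10}\qquad\text{if level $n$ is inactive at }t. \tag{8.1}$$

By induction, $v_n$ changes value only at multiples of $\lambda_n^7$ and at the times $\vartheta_1^*,\dots,\vartheta_n^*$. Hence $v_{n-1}$ is constant on all but at most $n-1$ cycles of level $n$. On a cycle where it is constant, the transport phase reproduces its displacement exactly. The slots contribute at most $C\lambda^{10}$ in total. Therefore $|s_n-s_{n-1}|\le Cn\lambda_n^6\le\lambda_n^5$, and

$$|s_N(t)-s_n(t)|\le2\lambda_n^{20},\qquad0\le t\le1. \tag{8.2}$$

*Part III: Legality and* (b). Suppose that level $n$ is active up to time $t$. Consider a slot of block $\beta$ that starts at $t'$ and uses the code $c$. Let $t$ lie between the end of this slot and the next time block $\beta$ is scheduled, so that $t-t'\le2\lambda^6$.

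A node with $|\xi(t)-q|<3\lambda$ satisfies $|\xi-q|<4\lambda$ throughout $[t',t]$. By (7.5), (8.2) and the absence of an alarm,

$$|R_q^\beta(s_N(t))-\Theta(c)|\le\lambda/2+C\lambda^{10}\le\lambda,\qquad d_{cc}(c,g(t))\le\lambda^2.$$

Thus the block is fresh at $t$. The same estimates show that a block which is fresh at time $0$ stays valid until it is first scheduled.

A transport phase is followed at once by a slot of the same block. So while level $n$ is active, the two blocks other than $\beta_n(t)$ are valid, and $y(t)\in G_n$. With (8.1), this proves $N$-legality. At the end of each cycle all three blocks are fresh, which proves (b).

*Part IV: Proof of* (c). Let $n=\nu-1$, so that $v_n\equiv0$. By (F1), the point $(g(1),s_n(1))$ has a density bounded below by a positive constant.

For each $g$ choose a code $c(g)$ with $d_{cc}(c(g),g)\le\lambda^2/2$. Consider the set where, in all three blocks, the registers at the nodes with $|\xi-q|<4\lambda$ are within $\lambda/2$ of $\Theta(c(g))$. This set has measure at least $\lambda^{24M}$. If it contains $(g(1),s_n(1))$, then $y(1)\in F_n$ by (7.5) and (8.2). □

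*Proof of Theorem 4.1*(i). Put $\Lambda(\nu)=\sum_{n<\nu}\lambda_n^{-25M}$. In Lemma 8.1, let $\nu'=\nu(y(1))$. By (b),

$$\Lambda(\nu')\le\Lambda(\nu)-\lambda_{\nu-1}^{-25M}\,\mathbf 1_{\{\nu>1,\ y(1)\in F_{\nu-1}\}}+\sum_{n\le N}\Lambda(n+1)\mathbf 1_{\mathcal A_n}.$$

Indeed, if the largest index $n$ of an alarm satisfies $n\ge\nu$, then $\nu'\le n+1$. If there is no such alarm, then $\nu'\le\nu$, with strict inequality when $y(1)\in F_{\nu-1}$.

By (a), we may choose $\lambda_1$, independently of $N$, so small that

$$\sum_n(1+\Lambda(n+1))P(\mathcal A_n)\le\alpha/2.$$

Then (c) gives

$$E\Lambda(\nu')\le\Lambda(\nu)-\mathbf 1_{\{\nu>1\}}+\alpha/2.$$

Use the control of Lemma 8.1 on successive unit intervals and sum this inequality. Since $\Lambda\le\Lambda(N+1)$, the expected long run proportion of intervals that start with $\nu>1$ is at most $\alpha/2$. By (b), the expected long run proportion of time spent outside $G_1$ is at most $\alpha$.

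Let $\mu_N$ be a limit point of the expected occupational measures of $(y,v)$. It is supported in $U_N$, gives mass at least $1-\alpha$ to the closed set $\{y\in G_1\}$, and satisfies

$$\int\Big(\tfrac12\sum_jb_j^2f+v\cdot\nabla_sf\Big)\,d\mu_N=0\qquad\forall f\in C^\infty(Y).$$

A limit point of $\mu_N$ as $N\to\infty$ keeps the last two properties and is supported in $\bigcap_NU_N=U$. Let $\mu$ be its image under $(y,v)\mapsto(u,y)$, where $u=(y,v)$. Then $\kappa=0$ on the support of $\mu$. Hence $\mu\in D$, and $\mu(U\times K)\ge1-\alpha$. □

## 9. Proof of Theorem 4.1(ii)

We show that a solution which is very close to $G_n$ has, with high probability, been very close to $G_{n+1}$ at an earlier time. This cannot continue indefinitely if $y_0\in Y_0$.

Fix $y_0\in Y_0$, an admissible control, and $t^*\ge0$. Fix a level $n$, write $G=G_n$ and $G^+=G_n^+$, and put

$$\lambda=\lambda_n,\qquad\varepsilon=\lambda^{12},\qquad T=T_n=\lambda^{-700}.$$

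*Grid times* are the nonnegative multiples of $\lambda^{13}$. Let $J$ be the smallest interval with grid endpoints that contains $[t^*-2T,t^*]\cap[0,\infty)$. It has at most $\lambda^{-714}$ grid times. Call a time $t$ *near* if $\operatorname{dist}(y(t),G)\le\varepsilon$.

Lift $g(\cdot)$ continuously to $\mathbb G$. Let $\Omega_0$ be the event that, within $J$,

* $g$ and all the $\zeta_q^\beta$ oscillate by at most $\lambda^{6/5}$ on intervals of length at most $\lambda^3$;
* $x$ oscillates by at most $\lambda^2$ on intervals of length at most $\lambda^{13}$.

By section 7.5, the complement of $\Omega_0$ has negligible probability.

**Lemma 9.1.** *On $\Omega_0$, let $t',t''\in J$ satisfy $|t'-t''|\le\lambda^3$, and suppose that the integral of $|v|$ between them is at most $\varepsilon$.*

(a) *If a block displays codes at both times, the codes coincide.*

(b) *Let $y^\sharp\in G$ and $\operatorname{dist}(y(t'),y^\sharp)\le\varepsilon$. Then every block that is valid at $y^\sharp$ displays the same code at $y(t'')$, and $y(t'')\in G^+$.*

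*Proof.* A register at a node with $|\xi(t')-q|<3\lambda$ changes between the two times by at most $\lambda^{6/5}+C\lambda^{-10}\varepsilon\le\lambda/2$.

For (a), use the node nearest to $\xi(t')$. The two values of $\Theta$ are at distance at most $6\lambda+\lambda/2<10\lambda$, so the codes coincide.

For (b), let block $\beta$ be valid at $y^\sharp$ with code $c$. A node with $|\xi(t'')-q|<\lambda$ has $|\xi^\sharp-q|<2\lambda$. Hence

$$|R^\beta_q(s(t''))-\Theta(c)|\le2\lambda+C\lambda^{-10}\varepsilon+\lambda/2\le3\lambda.$$

Also $\operatorname{dist}(c,g(t''))\le2\lambda^2+\varepsilon+\lambda^{6/5}\le\lambda$. Finally, the codes of two blocks valid at $y^\sharp$ are within $4\lambda^2$ of each other in $d_{cc}$. □

Since $|v|\le1$, the hypothesis of Lemma 9.1 holds whenever $|t'-t''|\le\lambda^{13}$.

The next lemma says that the state is not near $G$ unless the memory has just been moved.

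**Lemma 9.2.** *Outside an event of probability at most $\lambda^2$, every near time $t$ with $[t-\lambda^3,t]\subset J$ satisfies*

$$\int_{t-\lambda^3}^t|v|>\varepsilon.$$

*Proof.* Suppose that this fails at $t$, on $\Omega_0$. Let $t_1$ and $t_2$ be the first and last grid times in $[t-\lambda^3,t]$, so that $t_2-t_1\ge\lambda^3/2$. By Lemma 9.1(b), one of the at most three codes displayed at $t_1$ has its $x$-coordinate within $4\lambda^2$ of $x(t_2)$ in $\mathbb T^{dr}$.

For fixed $t_1,t_2$, the conditional density of $x(t_2)$ given the past at $t_1$ is at most $C\lambda^{-3dr/2}$. So this event has probability at most $C\lambda^{dr/2}$. There are at most $\lambda^{-1428}$ pairs $(t_1,t_2)$, and $dr=10^6$. □

We need a quantitative form of transience.

**Lemma 9.3.** *Let $\Xi$ be a continuous local martingale in a Euclidean space, and let $Q$ be the trace of its quadratic variation. Suppose that $d\langle w\cdot\Xi\rangle\le|w|^2\,dQ/1000$ for every vector $w$. Then, for $\theta,\delta>0$,*

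$$P\big(Q(t)\ge\theta\text{ and }|\Xi(t)|\le\delta\text{ for some }t\big)\le(4\delta^2/\theta)^{249}.$$

*Proof.* Put $H=|\Xi|^2+\frac12(\theta-Q)^++\delta^2$. Its drift is at least $\frac12dQ$, and $d\langle H\rangle\le4H\,dQ/1000$. The drift of $H^{-p}$ is therefore at most

$$-pH^{-p-1}\Big(\frac12-\frac{2(p+1)}{1000}\Big)dQ,$$

which vanishes for $p=249$. So $H^{-249}$ is a bounded supermartingale. Initially $H\ge\theta/2$, and on the event in question $H$ reaches $(0,2\delta^2]$. The maximal inequality gives the result. □

The following lemma is the main estimate. It says that the effect of a penalty cannot be undone.

**Lemma 9.4.** *Outside an event of probability at most $\lambda^2$, the following holds. Let $t_0\le t$ belong to $J$, with $t_0$ a grid time. Suppose that $y\in G^+$ at all grid times in $[t_0,t]$ and that $\operatorname{dist}(y(t),G)\le\lambda^{90}$. Then*

$$\int_{t_0}^t\kappa\le\lambda^{37}. \tag{9.1}$$

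*Proof.* Fix $t_0$ and put $t_k=t_0+k\lambda^{13}$.

*Part I: The discrepancy between signal and memory.* As long as $y(t_k)\in G^+$, select by a Borel rule two blocks as in the definition of $G^+$. Let $c_k\in\mathbb G$ be the code of the first of them, lifted to within distance $\lambda$ of $g(t_k)$. Put

$$\psi(t)=c_k^{-1}g(t),\qquad t_k\le t<t_{k+1},$$

and denote its components by $\psi_x$ and $\psi_I$. By left invariance, $\psi$ satisfies (7.2) between grid times.

Stop all processes at the earliest of the following: the first grid time with $y\notin G^+$, the end of $J$, and the first time that $\operatorname{dist}(1,\psi)\ge1$. On $\Omega_0$ we have $\operatorname{dist}(1,\psi)\le2\lambda$, so the last alternative does not occur.

On $\Omega_0$, the pairs selected at $t_k$ and $t_{k+1}$ share a block. By Lemma 9.1(a), that block displays the same code at both times. Hence

$$d_{cc}(c_k,c_{k+1})\le8\lambda^2.$$

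This holds for the lifts too, because distinct lifts of a point of $\mathcal N$ are uniformly separated.

At $t_{k+1}$ the process $\psi$ is multiplied on the left by $c_{k+1}^{-1}c_k=(x',z')$. By (7.1), its $z$-part jumps by $A(\psi_x)z'$. By (7.3) and $|\psi_x|\le2\lambda$, the jump of $\psi_I$ is at most $C\lambda^{|I|}$. So on $\Omega_0$ the jumps of $\psi_{I_*}$ and $\psi_{I_0}$ have total size at most

$$C\lambda^{999-714}\le\lambda^{200}. \tag{9.2}$$

Let $\Xi$ and $\Upsilon$ be the processes $\psi_{I_*}$ and $e\cdot\psi_{I_0}$ with their jumps removed. Then

$$d\Xi=\sum_{i=1}^r\psi_{I_*\setminus\{i\}}\otimes dW^i,\qquad d\Upsilon=\kappa\,dt+d(\text{martingale with bounded integrand}).$$

For $\Xi$ we have

$$dQ=1000\sum_i|\psi_{I_*\setminus\{i\}}|^2dt,\qquad d\langle w\cdot\Xi\rangle\le|w|^2\sum_i|\psi_{I_*\setminus\{i\}}|^2dt.$$

Thus Lemma 9.3 applies to $\Xi$.

*Part II: At time $t$ the discrepancy is small.* Work on $\Omega_0$, and let $t\in[t_k,t_{k+1})$ be as in the statement. Let $y^\sharp\in G$ be nearest to $y(t)$, and lift $g^\sharp$ next to $g(t)$.

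By Lemma 9.1(b), two blocks valid at $y^\sharp$ display their codes at $t_k$. One of them belongs to the selected pair, so $d_{cc}(c_k,g^\sharp)\le6\lambda^2$. By (7.3), the $I_*$-component of $c_k^{-1}g^\sharp$ is at most $C\lambda^{2r+2}$. The point $c_k^{-1}g^\sharp$ is within $\lambda^{90}$ of $\psi(t)$. With (9.2), we obtain

$$|\Xi(t)|\le C\lambda^{90}. \tag{9.3}$$

*Part III: A penalty forces quadratic variation.* Consider any stopping time before $\Upsilon$ first leaves $[-\lambda^{38},\lambda^{38}]$. By optional stopping, the conditional expectation of the further increase of $\int\kappa$ before that exit is at most $2\lambda^{38}$. So a further increase of $4\lambda^{38}$ has conditional probability at most $1/2$. By iteration, $\int_{t_0}\kappa$ reaches $\lambda^{37}$ before the exit with probability at most $2^{-\lfloor1/(4\lambda)\rfloor}$, which is negligible.

Outside another negligible event, $\Upsilon$ oscillates by at most $\lambda^{40}$ on intervals of length $\lambda^{100}$.

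Exclude these two events, work on $\Omega_0$, and suppose that (9.1) fails. Then $|\Upsilon|\ge\lambda^{38}$ somewhere in $[t_0,t]$. Also $t-t_0\ge\lambda^{100}$, since $\kappa$ is bounded. By (9.2), $|\psi_{I_0}|\ge\lambda^{38}/2$ on a subinterval of length $\lambda^{100}$. Therefore

$$Q(t)\ge\lambda^{176}. \tag{9.4}$$

By Lemma 9.3, the probability that (9.3) and (9.4) hold together at some time is at most $(C\lambda^4)^{249}$. Summing over the at most $\lambda^{-714}$ choices of $t_0$ completes the proof. □

**Lemma 9.5.** *Outside an event of probability at most $\lambda_n$, the following holds. If $t\ge0$ lies in $[t^*-T_n,t^*]$ and $\operatorname{dist}(y(t),G_n)\le\lambda_n^{90}$, then $t>T_n$, and*

$$\operatorname{dist}(y(t'),G_{n+1})\le\lambda_{n+1}^{90}\quad\text{for some }t'\in[t-T_n,t].$$

*Proof.* Work on $\Omega_0$ and outside the exceptional events of Lemmas 9.2 and 9.4. Call a time *fast* if $|v|>\lambda^{10}$. By (7.6), the claimed state at a fast time lies in $G_n\cap G_{n+1}$. Hence

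$$\kappa\ge\max\{\operatorname{dist}(y,G_n)^2,\ \operatorname{dist}(y,G_{n+1})^2\}\qquad\text{at fast times}. \tag{9.5}$$

In particular, on an interval where (9.1) holds, the fast times that are not near have measure at most $\lambda^{37}/\varepsilon^2=\lambda^{13}$.

*Part I: $y\in G^+$ at every grid time in $[t-T,t]$.* Otherwise let $t_-$ be the last grid time in this interval with $y(t_-)\notin G^+$. By Lemma 9.1(b), $t_0=t_-+\lambda^{13}\le t$. Lemma 9.4 gives (9.1) on $[t_0,t]$.

Let $t_1$ be the first near time in $[t_0,t]$, and put $t_2=\max\{t_-,t_1-\lambda^3\}$. Split $[t_2,t_1]$ into its part before $t_0$, the remaining fast times, and the rest. Each of the three contributes at most $\lambda^{13}$ to the integral of $|v|$. So

$$\int_{t_2}^{t_1}|v|\le3\lambda^{13}\le\varepsilon.$$

If $t_2=t_1-\lambda^3$, this contradicts Lemma 9.2. If $t_2=t_-$, Lemma 9.1(b) gives $y(t_-)\in G^+$, again a contradiction.

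Since $0$ is a grid time and $y_0\notin G^+$, it follows that $t>T$.

*Part II: There are many fast times.* Let $t_0$ now be the first grid time in $[t-T,t]$. By Part I and Lemma 9.4, inequality (9.1) holds on $[t_0,t]$.

Let $t'\in[t_0+\lambda^3,t]$ be near. By Lemma 9.2, the times in $[t'-\lambda^3,t']$ that are both fast and near have measure at least $\varepsilon-2\lambda^{13}\ge\varepsilon/2$. In particular, there is a near time in $[t'-\lambda^3,t'-\varepsilon/4]$.

Going backward from $t$, we find that near times meet every subinterval of $[t_0,t]$ of length $2\lambda^3$. So every subinterval of length $1$ contains fast times of measure at least $\varepsilon/2$. The fast times in $[t_0,t]$ therefore have total measure at least

$$(T-2)\varepsilon/2\ge\lambda^{-688}/3.$$

By (9.1), at one of them $\kappa\le3\lambda^{725}\le\lambda^{720}$. At that time (9.5) gives $\operatorname{dist}(y,G_{n+1})\le\lambda^{360}=\lambda_{n+1}^{90}$. □

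*Proof of Theorem 4.1*(ii). Outside an event of probability at most $\sum_n\lambda_n\le\alpha$, the conclusion of Lemma 9.5 holds at every level. Suppose that it does and that $y(t^*)\in O$.

Starting from $t_1=t^*$, the lemma produces times $t_{n+1}\in[t_n-T_n,t_n]$ such that

$$\operatorname{dist}(y(t_n),G_n)\le\lambda_n^{90},\qquad t_n>T_n.$$

It applies at each step because $t^*-t_n\le T_1+\dots+T_{n-1}\le T_n$. Hence $t^*>T_n$ for all $n$, which is impossible. Therefore $P(y(t^*)\in O)\le\alpha$. □
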